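# GMRES stagnation and the time order of active sets for parabolic control problems with mixed control-state constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A block triangular preconditioner for the Newton systems of heat equation control with constraints $a\le y+cu\le b$ is analyzed for constant $c\to0$. The analysis is in function space, with exact heat solves, on convex domains of dimension $d\in\{2,3\}$. For $c<0$, the preconditioned operator is governed by the part $A^+$ of the active set that comes after the first inactive time. For every measurable active set with $|A^+|>0$, the number of eigenvalues with negative real part has exact order $|A^+||c|^{-(d+2)/2}$, and the number of GMRES steps is at most of this order. For constant cost weights and almost every box, the bound is attained when an inactive time interval, however short, is followed by an active one. If the two intervals are interchanged, $O(|c|^{-1})$ steps suffice. For $c>0$, $O(c^{-2(d+2)/(d+6)}|\log c|)$ steps suffice for every active set.

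**Mathematics Subject Classification.** 49K20, 65F08, 65F10, 35P20, 93B07.

**Keywords and phrases.** Control-state constraints, GMRES, heat equation, observability, preconditioning, regularized determinant.

## 1. Introduction

This work concerns the inner iteration of an active set method for the control of the heat equation

$$y_t-\alpha\Delta y=f+u\quad\text{in }Q=(0,T)\times\Omega,\qquad y(0)=y_\circ,\tag{1.1}$$

with homogeneous Dirichlet data and the constraints

$$a\le y+cu\le b\quad\text{a.e. in }Q.\tag{1.2}$$

Here $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, is a bounded convex domain, $\alpha>0$, and $c\neq0$ is a constant. Small positive $c$ gives the Lavrentiev regularization of a state constraint. For negative $c$, (1.2) limits the difference between the state and a multiple of the control.

Hintermüller, Kopacka and Volkwein [9] analyze a semismooth Newton method for this problem and allow both signs of $c$. They solve the Newton systems by GMRES with a preconditioner, [9, (5.5)], made of one forward and one backward heat solve. The two heat operators do not depend on the active set, so one factorization serves all Newton steps. The inner iteration counts in [9] are reported for an example with $c>0$, while the other two examples have $c<0$.

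We ask which features of the active set $A$ determine the cost of this iteration. For $c<0$ the answer involves the direction of time. Let $t_I$ be the first time at which the inactive set appears, and put

$$A^+=A\cap\{t>t_I\},\qquad \rho=\frac{d+2}2,\qquad W=\frac{2|A^+|}{(4\pi\alpha)^{d/2}\,\Gamma(\rho)}.\tag{1.3}$$

We work in function space with exact heat solves, fix $A$ and the tolerance, and let $c\to0$.

(i) Let $c<0$ and let $A$ be measurable. If $|A^+|>0$, the number of eigenvalues of the preconditioned operator with negative real part has exact order $W|c|^{-\rho}$, and GMRES needs at most $(W+o(1))|c|^{-\rho}$ steps. If $|A^+|=0$, there is no such eigenvalue, and $O(|c|^{-1})$ steps suffice (Theorems 3.3 and 4.1).

(ii) Let $c<0$, let the cost weights be constant, and let $A=(t_1,T)\times\Omega$ with $0<t_1<T$. For suitable initial residuals GMRES stagnates. The number of stagnating steps is at least of order $|c|^{-3/2}$ on every convex domain, $|c|^{-2}|\log|c||^{-1/2}$ on the unit square, and $W|c|^{-\rho}$ on almost every box (Corollary 5.3).

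(iii) For $c>0$, $O(c^{-2(d+2)/(d+6)}|\log c|)$ steps suffice, uniformly in $A$ (Theorem 4.3).

Thus, on almost every rectangle, reversing the active set in (ii) in time lowers the iteration count from order $c^{-2}$ to $O(|c|^{-1})$. The mechanism is observability. For $c<0$, about $|c|^{-d/2}$ spatial modes are unstable on the active set. On their own they produce only Volterra operators, which have no nonzero eigenvalues. Any earlier inactive set of positive measure couples all these modes to the adjoint equation, and this creates the spectrum in (i).

Preconditioners for mixed constraints with elliptic state equations are studied in [8,14,16]. Herzog and Sachs [8] obtain a condition number of order $c^{-2}$. Porcelli, Simoncini and Tani [14] build the active set into the preconditioner and derive spectral inclusions. Both assume a positive coefficient. For a compact perturbation of the identity, the standard GMRES bounds use singular values; see Moret [12] and Blechta [3]. Moret's bound does not separate the two time orders (Section 5.3). We know of no earlier lower bound for the iteration of [9], nor of an eigenvalue count for arbitrary active sets such as (i).

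Several of our tools are borrowed. Nevanlinna [13] obtains residual polynomials from the growth of the resolvent. Our passage from singular values to eigenvalues follows Girko [6] and Hager and Sjöstrand [7]. There the least singular value is controlled by randomness, whereas we use the observability inequality of [1]. Lower bounds for eigenvalue counts from the size of a determinant on one ray are familiar in resonance theory [4]. For symmetric problems, the link between eigenvalue distributions and Krylov convergence is developed in [2].

Section 2 introduces the preconditioned operator, and Section 3 studies its spectrum for $c<0$. Section 4 contains the upper bounds for GMRES. Section 5 proves stagnation and discusses the scope of the results. Two auxiliary theorems are proved in the appendices.

## 2. The preconditioned Newton system

In this section we define the iteration and record its causal structure.

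### 2.1. The iteration

The cost functional is

$$\frac12\int_Q\alpha_Q|y-z_Q|^2+\frac12\int_\Omega\alpha_\Omega|y(T)-z_\Omega|^2+\frac\kappa2\int_Q|u-u_d|^2,$$

with $\kappa>0$ and bounded nonnegative weights $\alpha_Q,\alpha_\Omega$. Put $\mathcal A=\partial_t-\alpha\Delta$ and $\mathcal A^*=-\partial_t-\alpha\Delta$, with Dirichlet conditions. Let $A\subset Q$ be measurable and $I=Q\setminus A$. After the inhomogeneous initial and terminal data are removed, the Newton system [9, (3.19)] reads

$$\begin{aligned}\mathcal Ay+c^{-1}\chi_Ay-\kappa^{-1}\chi_Ip&=g_1,& y(0)&=0,\\ \mathcal A^*p+c^{-1}\chi_Ap+(\alpha_Q+\kappa c^{-2}\chi_A)y&=g_2,& p(T)&=-\alpha_\Omega y(T).\end{aligned}\tag{2.1}$$

The preconditioner omits the terms $c^{-1}\chi_Ay$, $\kappa^{-1}\chi_Ip$ and $c^{-1}\chi_Ap$. This is [9, (5.5)] with exact factors. Applied from the left, it turns (2.1) into an equation for an operator $\mathrm{id}-\mathcal K$ on $H=L^2(Q)^2$.

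For $\theta\in(0,1)$, let $k(\theta)$ be the worst-case number of GMRES steps. That is, $k(\theta)$ is the least $k$ such that every real $\mathsf b\in H$ admits a real polynomial $P$ with

$$\deg P\le k,\qquad P(1)=1,\qquad\|P(\mathcal K)\mathsf b\|\le\theta\|\mathsf b\|.$$

In upper bounds complex polynomials may be used, since one can take real parts of the coefficients.

**Remark 2.1.** Every measurable $A$ is the active set of a strictly complementary solution. Take $f,y_\circ,z_Q,z_\Omega$ equal to zero, $a=-1$ and $b=\chi_I$. Let $p^*$ solve $\mathcal A^*p^*=-\chi_A$, $p^*(T)=0$, and put $u_d=(c\chi_A-p^*)/\kappa$. Then $y^*=u^*=0$ and the multiplier $\chi_A$ satisfy the optimality system [9, (2.4)].

Throughout, $r=1/|c|$ is sufficiently large. Constants $C$ are independent of $r$, $\theta$ and, unless stated otherwise, $A$. Limits refer to $r\to\infty$ with $A$ fixed. We write $(\mu_j,\phi_j)$ for the orthonormal Dirichlet eigenpairs of $-\alpha\Delta$, so that $\mu_j\asymp j^{2/d}$. Singular values are denoted by $\sigma_j$ and Schatten norms by $\|\cdot\|_p$.

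### 2.2. Scaling and causality

Set $p=\kappa rv$, $\beta=\alpha_Q/(\kappa r^2)$ and $\gamma=\alpha_\Omega/(\kappa r)$. Up to Section 5 we use the $L^2$-norm of $(y,v)$. Returning to $(y,p)$ changes operator norms by a factor of at most $Cr$.

With $\pm$ denoting the sign of $c$, define for $z\in\mathbb C$

$$\mathcal L(z)\binom yv=\binom{r^{-1}\mathcal Ay\pm z\chi_Ay-z\chi_Iv}{r^{-1}\mathcal A^*v\pm z\chi_Av+(\chi_A+\beta)y}.\tag{2.2}$$

The domain consists of all $y,v\in L^2(0,T;H_0^1(\Omega))$ with $\mathcal Ay,\mathcal A^*v\in L^2(Q)$, $y(0)=0$ and $v(T)=-\gamma y(T)$. The Newton operator is $\mathcal L(1)$ and the preconditioner is $\mathcal L(0)$. Writing $\mathcal L(z)=\mathcal L(0)-zN$, we have $\mathcal K=\mathcal L(0)^{-1}N$ and

$$(\mathrm{id}-z\mathcal K)^{-1}=\mathrm{id}+z\mathcal L(z)^{-1}N.\tag{2.3}$$

Let $\mathcal T=\mathcal A^{-1}$ with zero initial value, and let $\mathcal Eg=(\mathcal Tg)(T)$. Then $\mathcal K(y,v)=(\hat y,\hat v)$, where

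$$\hat y=r\mathcal T(\mp\chi_Ay+\chi_Iv),\qquad \hat v=r\mathcal T^*\big(\mp\chi_Av-(\chi_A+\beta)\hat y\big)-\mathcal E^*\gamma\hat y(T).\tag{2.4}$$

Thus $\mathcal K$ is compact and $\|\mathcal K\|\le Cr^2$.

The precise definition of the first inactive time is

$$t_I=\sup\{s\in[0,T]:|I\cap\{t<s\}|=0\}.$$

Let $\mathcal K^+$ be the operator (2.4) for the cylinder $(t_I,T)\times\Omega$ and the active set $A^+$. It is absent if $t_I=T$.

**Lemma 2.2.** *The operators $\mathcal K$ and $\mathcal K^+$ have the same nonzero eigenvalues, with the same algebraic multiplicities. Moreover,*

$$(\mathrm{id}-z\mathcal K)^{-1}=E_0(z)+E_1(z)(\mathrm{id}-z\mathcal K^+)^{-1}E_2(z),$$

*where the $E_i$ are entire and $\|E_i(z)\|\le e^{Cr}$ for $|z|\le2$. If $|A^+|=0$, all eigenvalues of $\mathcal K$ are real and nonpositive.*

*Proof.* Order the unknowns as $y|_{t<t_I}$, $(y,v)|_{t>t_I}$, $v|_{t<t_I}$. Since $\chi_I=0$ before $t_I$, the operator (2.4) is block lower triangular. Its diagonal blocks are $\mp r\mathcal T$, $\mathcal K^+$ and $\mp r\mathcal T^*$, the outer two being taken on $(0,t_I)$. The function

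$$(\mathrm{id}-\zeta\mathcal T)^{-1}=\mathrm{id}+\zeta(\mathcal A-\zeta)^{-1}$$

is entire and bounded by $1+|\zeta|Te^{|\zeta|T}$. Forward substitution gives the first two assertions.

If $|A^+|=0$, the nonzero eigenvalues of $\mathcal K^+$ are those of $-\kappa^{-1}(\mathcal T^*\alpha_Q\mathcal T+\mathcal E^*\alpha_\Omega\mathcal E)$, formed on $(t_I,T)$. This operator is self-adjoint and nonpositive. □

## 3. The spectrum for negative coefficients

Throughout this section $c<0$. We encode the spectrum in an entire function, bound this function from above in the plane, and show that the bound is attained on the positive axis.

### 3.1. A regularized determinant

On the domain of (2.2), let $\mathcal B=\operatorname{diag}(r^{-1}\mathcal A+1,\,r^{-1}\mathcal A^*+1)$. Put $\mathcal R=r(\mathcal A+r)^{-1}$, with zero initial value, and $\mathcal Fg=r^{-1/2}(\mathcal Rg)(T)$. Then $\mathcal L(z)=\mathcal B-V(z)$, where

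$$V(z)=\begin{pmatrix}1+z\chi_A&z\chi_I\\-\chi_A-\beta&1+z\chi_A\end{pmatrix},\qquad\mathcal B^{-1}=\begin{pmatrix}\mathcal R&0\\-\mathcal F^*\gamma\mathcal F&\mathcal R^*\end{pmatrix}.$$

We have $\|\mathcal R\|\le1$ and $\|\mathcal R\|_3^3\le Cr^\rho$; see Appendix A. Also $\sigma_j(\mathcal F)^2\le r/(r+\mu_j)$, so that $\|\mathcal F^*\gamma\mathcal F\|_3^3\le Cr^{d/2}$. Define

$$X(z)=V(z)\mathcal B^{-1},\qquad M(z)=\mathrm{id}-X(z)=\mathcal L(z)\mathcal B^{-1},\qquad D(z)=\det\nolimits_3M(z).$$

Here $\det_3(\mathrm{id}-X)=\prod_\lambda(1-\lambda)e^{\lambda+\lambda^2/2}$, the product running over the eigenvalues of $X$. We use the standard properties of this determinant [15, Ch. 9].

The functions $D$ and $DM^{-1}$ are entire. We have $M(z)=(\mathrm{id}-zN\mathcal L(0)^{-1})M(0)$, and $\det_3$ is multiplicative up to a nonvanishing factor. Hence the zeros of $D$ are the reciprocals of the nonzero eigenvalues of $\mathcal K$, with their algebraic multiplicities.

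Put $G=M^*M-\mathrm{id}$ and $\Pi=(X+X^*)X^*X-\frac12(X^*X)^2$. For invertible $M$,

$$2\log|D|=\operatorname{tr}\big(\log(\mathrm{id}+G)-G+\tfrac12G^2+\Pi\big).$$

For matrices this follows by expanding $G=-X-X^*+X^*X$ and using the cyclicity of the trace. The general case follows by finite rank approximation in $\|\cdot\|_3$.

For $0<\eta<1$ let

$$F_\eta(s)=\log\max(1+s,\eta^2)-s+\tfrac12s^2,\qquad \Phi_\eta(X)=\tfrac12\operatorname{tr}\big(F_\eta(G)+\Pi\big).$$

Let $n(s)$, $s<1$, be the number of singular values of $M$ in $[0,s]$. Then

$$\log|D|=\Phi_\eta(X)-\int_0^\eta n(s)\frac{ds}s,\qquad\|DM^{-1}\|\le\eta^{-1}e^{\Phi_\eta(X)}.\tag{3.1}$$

Since $F_\eta(s)/s^3$ is continuous, $|\Phi_\eta(X(z))|\le C_\eta r^\rho$ for $z$ in a bounded set, uniformly in $A$. Note also that $|D|\le\|DM^{-1}\|$, because $X$ is compact.

**Lemma 3.1.** *Let $t_I=0$ and $U(z)=\rho^{-1}W(\operatorname{Re}z)_+^\rho$. There are continuous functions $U_\eta$, decreasing to $U$ as $\eta\downarrow0$, such that $r^{-\rho}\Phi_\eta(X(z))\to U_\eta(z)$ locally uniformly. Consequently, locally uniformly in $z$,*

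$$\log\|D(z)M(z)^{-1}\|\le r^\rho\big(U(z)+o(1)\big).\tag{3.2}$$

*Proof.* Omitting $\beta$ and $\mathcal F^*\gamma\mathcal F$ changes $X$ by $o(r^{\rho/3})$ in $\|\cdot\|_3$. Let $V_0$ be $V$ with $\beta=0$, and put

$$\varrho=(1+\alpha|\xi|^2+i\omega)^{-1},\qquad X_0=V_0(z)\operatorname{diag}(\varrho,\bar\varrho).$$

Theorem A.1 gives the limit of $r^{-\rho}$ times the trace of any word of length at least three in $X$ and $X^*$. Approximate $F_\eta(s)/s^3$ uniformly by polynomials and use $\|G\|_3^3\le Cr^\rho$. This gives the asserted convergence, with

$$U_\eta(z)=(2\pi)^{-d-1}\int_Q\int_{\mathbb R^{d+1}}\Phi_\eta(X_0)\,d\omega\,d\xi\,d\mathbf x\,dt.$$

It is locally uniform, because the traces of words are polynomials in $z,\bar z$ with convergent coefficients.

As $\eta\downarrow0$, the integrand decreases to $\log|\det_3(\mathrm{id}-X_0)|$. The matrix $X_0$ is triangular on $A$ and on $I$. Its eigenvalues are $\zeta\varrho$ and $\zeta\bar\varrho$, where $\zeta=1+z\chi_A$. For $m>0$ and $\lambda=\zeta/(m+i\omega)$, the principal value integrals over $\omega\in\mathbb R$ of $\log|1-\lambda|$, $\lambda$ and $\lambda^2$ are $\pi(|m-\operatorname{Re}\zeta|-m)$, $\pi\zeta$ and $0$. Therefore

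$$\frac1{2\pi}\int_{\mathbb R}\log\big|(1-\lambda)e^{\lambda+\lambda^2/2}\big|\,d\omega=(\operatorname{Re}\zeta-m)_+.$$

Taking $m=1+\alpha|\xi|^2$, we find that $U_\eta(z)$ decreases to

$$2|A|(2\pi)^{-d}\int_{\mathbb R^d}(\operatorname{Re}z-\alpha|\xi|^2)_+\,d\xi=U(z).$$

Dini's theorem and (3.1) give (3.2). □

### 3.2. Small singular values

For $A=Q$ the determinant has no zeros, and the integral in (3.1) cancels $\Phi_\eta$ at leading order. The next lemma shows that an inactive set at the start of the horizon prevents this. We use the following result [1, Theorems 1 and 3, Remark 6]. If $\Omega$ is bounded and convex and $E\subset Q$ has positive measure, then every solution of $\mathcal A^*\varphi=0$ with zero Dirichlet data satisfies

$$\|\varphi(0)\|_{L^2(\Omega)}\le C_E\|\varphi\|_{L^2(E)}.\tag{3.3}$$

**Lemma 3.2.** *Fix $x>0$. Then $M(x)$ is invertible and $\log|D(x)|\ge-Cr^\rho$, uniformly in $A$. If $t_I=0$, then $r^{-\rho}\log|D(x)|\to U(x)$.*

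*Proof.* Let $e\in H$, $w=(y,v)=\mathcal B^{-1}e$ and $g=M(x)e=\mathcal L(x)w$. Then $\|e\|\le\|g\|+C\|w\|$. Test the second row of (2.2) with $y$ and the first with $v$, and subtract. This yields

$$\int_Q(\chi_A+\beta)|y|^2+x\|\chi_Iv\|^2+r^{-1}\int_\Omega\gamma|y(T)|^2\le\|g\|\|w\|.$$

Put $\epsilon=\|g\|+(\|g\|\|w\|)^{1/2}$. Inserting the last estimate into (2.2), we obtain

$$\|r^{-1}\mathcal Ay\|+\|(r^{-1}\mathcal A^*-x)v\|+r^{-1/2}\|v(T)\|+\|\chi_Iv\|\le C\epsilon.\tag{3.4}$$

The differential operators in (3.4) no longer depend on $A$, so we may expand in the $\phi_j$.

*Step 1: counting.* For real $\nu$ and $\psi\in H^1(0,T)$,

$$\|\psi'+\nu\psi\|^2=\|\psi'\|^2+\nu^2\|\psi\|^2+\nu\big(|\psi(T)|^2-|\psi(0)|^2\big).$$

We apply this to the coefficients $y_j$ and, with time reversed, to $v_j$. By (3.4), the modes with $\mu_j>(x+1)r$ contribute at most $C\epsilon$ to $\|w\|$.

For the remaining $O(r^{d/2})$ modes, require $y_j$ and $v_j$ to vanish at the points $iT/m$, $0\le i\le m$. The identity and Poincaré's inequality then give

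$$\|w\|\le C(1+r/m)\epsilon.$$

Suppose that $\|g\|\le s\|e\|$, where $s\le s_0$ and $s_0$ is a small constant. Then $\epsilon\le C\sqrt s\|w\|$. Choosing $m=\lceil C'\sqrt s\,r\rceil$ with $C'$ large forces $w=0$. We have imposed $O(mr^{d/2})$ linear conditions on $e$, and hence

$$n(s)\le C\big(\sqrt s\,r^\rho+r^{d/2}\big),\qquad s\le s_0.\tag{3.5}$$

*Step 2: the least singular value.* By (3.4) and Duhamel's formula, $\|y\|\le Cr\epsilon$ and $\|v\|\le Cre^{xrT}\epsilon$. An inequality $\|w\|\le K\epsilon$ with $K\ge1$ implies $\|w\|\le CK^2\|g\|$. Thus $M(x)$ is injective, hence invertible, and $\log\|M(x)^{-1}\|\le Cr$.

Now let $t_I=0$. Write $v=v^{(1)}+e^{-xrt}\varphi$, where

$$\varphi(t)=\sum_{\mu_j<xr}v_j(0)e^{\mu_jt}\phi_j,\qquad\mathcal A^*\varphi=0.$$

The coefficients of $v^{(1)}$ solve the same scalar equations as those of $v$. Those with $\mu_j<xr$ vanish at $t=0$ and are stable forward in time. The others are stable backward in time. Hence $\|v^{(1)}\|\le Cr\epsilon$. Moreover, $\|e^{-xrt}\varphi(t)\|\le\|\varphi(0)\|$.

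For every $\delta>0$ the set $E=I\cap\{t<\delta\}$ has positive measure. By (3.3) and (3.4),

$$\|\varphi(0)\|\le C_Ee^{xr\delta}\big(\|\chi_Iv\|+\|v^{(1)}\|\big)\le CC_E\,re^{xr\delta}\epsilon.$$

Since $\delta$ is arbitrary, $\log\|M(x)^{-1}\|=o(r)$.

*Step 3: conclusion.* For $\eta\le s_0$, (3.5) gives

$$\int_0^\eta n(s)\frac{ds}s\le C\sqrt\eta\,r^\rho+Cr^{d/2}\log\|M(x)^{-1}\|.$$

The uniform bound follows from (3.1) with $\eta=s_0$. If $t_I=0$, Lemma 3.1 gives $\liminf r^{-\rho}\log|D(x)|\ge U(x)-C\sqrt\eta$. Let $\eta\downarrow0$ and use (3.2). □

### 3.3. Eigenvalues with negative real part

Let $N_-$ be the number of eigenvalues of $\mathrm{id}-\mathcal K$ with negative real part, counted with algebraic multiplicity.

**Theorem 3.3.** *Let $c<0$ and let $A$ be measurable. If $|A^+|=0$, then $N_-=0$. Otherwise*

$$C_d^{-1}W\le\liminf_{r\to\infty}r^{-\rho}N_-\le\limsup_{r\to\infty}r^{-\rho}N_-\le C_dW,$$

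*where $C_d$ depends only on $d$.*

*Proof.* By Lemma 2.2 we may assume $t_I=0$ and $W>0$. The number $N_-$ counts the zeros of $D$ in the disc $Z=\{|z-\frac12|<\frac12\}$.

Let $\mathcal U$ be the class of subharmonic functions $u$ on $\mathbb C$ such that

$$u(\bar z)=u(z),\qquad u(z)\le(\operatorname{Re}z)_+^\rho,\qquad u(x)=x^\rho\ \text{ for }x>0.$$

We recall a compactness theorem [11, Theorem 4.1.9]. A sequence of subharmonic functions that is locally bounded above, and does not tend to $-\infty$ locally uniformly, has a subsequence converging in $L^1_{\rm loc}$. The subharmonic limit dominates the pointwise upper limit, with equality a.e.

Hence $\mathcal U$ is compact in $L^1_{\rm loc}$. By Lemmas 3.1 and 3.2, the family $\rho W^{-1}r^{-\rho}\log|D|$ is relatively compact as $r\to\infty$, and all its limits belong to $\mathcal U$. The measure $\frac1{2\pi}\Delta\log|D|$ counts the zeros of $D$. By compactness, $\Delta u(\overline Z)$ is bounded on $\mathcal U$, and the lower semicontinuous functional $\Delta u(Z)$ attains its minimum there. It remains to show that this minimum is positive.

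Suppose that $u\in\mathcal U$ is harmonic in $Z$. By symmetry, $u$ is the real part of a holomorphic function that is real on $(0,1)$. Hence $u=\operatorname{Re}z^\rho$ in $Z$. The functions $s^{-\rho}u(s\,\cdot)$ belong to $\mathcal U$. Along a sequence $s\downarrow0$ they converge to some $\tilde u\in\mathcal U$, which equals $\operatorname{Re}z^\rho$ in the right half-plane and is nonpositive in the left one.

Upper semicontinuity gives $\tilde u(0)\ge0$. The mean value inequality on the disc of radius $R$ therefore yields

$$0\le\int_{|z|<R,\ \operatorname{Re}z<0}\tilde u+\frac{2\sin(\rho\pi/2)}{\rho(\rho+2)}R^{\rho+2}.$$

For $\rho=5/2$ this is impossible. For $\rho=2$ it forces $\tilde u=0$ a.e. in the left half-plane. Then $\tilde u(i)\ge0$ by upper semicontinuity, while the means of $\tilde u$ over small discs about $i$ tend to $-1/2$. This is again a contradiction. □

## 4. Upper bounds for GMRES

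In this section we construct residual polynomials by truncating a Taylor series, following [13].

Suppose that $g(z)=\sum g_jz^j$ and $g(z)(\mathrm{id}-z\mathcal K)^{-1}$ are holomorphic near $|z|\le s$ and bounded there by $m$. Put $q_k(\zeta)=\sum_{j\le k}g_j\zeta^{k-j}$. Then $q_k(\mathcal K)$ is the $k$th Taylor coefficient of the second function. Cauchy's estimates give

$$\|q_k(\mathcal K)\|\le ms^{-k},\qquad|\zeta^{-k}q_k(\zeta)-g(1/\zeta)|\le m\sum_{j>k}(s|\zeta|)^{-j}\quad(s|\zeta|>1).\tag{4.1}$$

If $s>1$ and $g(1)\ne0$, we may take $P=q_k/q_k(1)$. Allowing for the change of norm in Section 2.2, we obtain

$$k(\theta)\le\frac1{\log s}\log\frac{C_s\,r\,m}{\theta|g(1)|}.\tag{4.2}$$

### 4.1. Negative coefficients

**Theorem 4.1.** *Let $c<0$, let $A$ be measurable, and let $\theta\in(0,1)$.*

*(a) We have $k(\theta)\le C(r^\rho+\log(1/\theta))$, with $C$ independent of $A$.*

*(b) If $|A^+|>0$, then $\limsup_{r\to\infty}r^{-\rho}k(\theta)\le W$.*

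*(c) If $|A^+|=0$, then $k(\theta)\le C_A(r+\log(1/\theta))$.*

*Proof.* By (2.3), $(\mathrm{id}-z\mathcal K)^{-1}=\mathrm{id}+z\mathcal B^{-1}M(z)^{-1}N$. For (a), take $g=D$ and $s=2$. Then (3.1) gives $m\le e^{Cr^\rho}$, and Lemma 3.2 gives $|g(1)|\ge e^{-Cr^\rho}$.

For (b), let $g$ be the determinant associated with $\mathcal K^+$, and let $1<s\le2$. Lemmas 2.2, 3.1 and 3.2 give

$$\log m\le r^\rho\big(Ws^\rho/\rho+o(1)\big),\qquad\log|g(1)|=r^\rho\big(W/\rho+o(1)\big).$$

By (4.2), the upper limit is at most $W(s^\rho-1)/(\rho\log s)$. Let $s\downarrow1$.

In case (c), the operator $\mathcal K^+$, written in the variables $(y,p)$, is independent of $c$ and has no positive eigenvalue. Choose a fixed polynomial $g$ with $g(1)\ne0$ that cancels the poles of $(\mathrm{id}-z\mathcal K^+)^{-1}$ in $|z|\le2$. Lemma 2.2 gives $m\le e^{C_Ar}$, and (4.2) applies with $s=2$. □

For $d=2$, part (b) reads $k(\theta)\le(1+o(1))\,|A^+|/(2\pi\alpha c^2)$.

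### 4.2. Positive coefficients

For $c>0$ an energy identity excludes the eigenvalues found in Theorem 3.3.

**Lemma 4.2.** *Let $c>0$. For every measurable $A$ and every $\zeta$ with $\operatorname{Re}\zeta\ge\frac12$, the operator $\zeta-\mathcal K$ is invertible and $\|(\zeta-\mathcal K)^{-1}\|\le Cr^4$.*

*Proof.* Put $z=1/\zeta$, so that $|z|^2\le2\operatorname{Re}z$ and $|z|\le2$. Let $\mathcal L(z)(y,v)=g$ and $\psi=zv$. With norms taken in $L^2(\Omega)$, the function $\Psi(t)=\operatorname{Re}(y,\psi)+\|\psi\|^2$ satisfies

$$\begin{aligned}r^{-1}\Psi'={}&2\alpha r^{-1}\|\nabla\psi\|^2+\|\chi_I\psi\|^2+\operatorname{Re}z\,\big(\|\chi_A(y+\psi)\|^2+\|\chi_A\psi\|^2\big)\\&+\int_\Omega\beta\big(\operatorname{Re}z\,|y|^2+2\operatorname{Re}(zy\bar\psi)\big)+\operatorname{Re}\big[(g_1,\psi)-(zg_2,y+2\psi)\big].\end{aligned}$$

The integrand is at least $-2\beta|\psi|^2$. Since $\beta=O(r^{-2})$, Poincaré's inequality absorbs this term. Moreover, $\Psi(0)\ge0$. Since $\gamma\le\frac12$ for large $r$,

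$$\Psi(T)=\int_\Omega\gamma\big(\gamma|z|^2-\operatorname{Re}z\big)|y(T)|^2\le0.$$

Integration in time gives $\|\psi\|^2\le Cr\|g\|(\|y\|+\|\psi\|)$, now with norms in $L^2(Q)$.

Because $\operatorname{Re}z\ge0$, the usual energy estimates for the two rows of (2.2) yield

$$\|y\|\le Cr(\|\psi\|+\|g\|),\qquad \|v\|\le Cr(\|y\|+\|g\|).$$

Hence $\|\psi\|\le Cr^2\|g\|$ and $\|(y,v)\|\le Cr^4\|g\|$. The Fredholm alternative and (2.3) finish the proof. □

**Theorem 4.3.** *Let $c>0$ and $\theta\in(0,1)$. Uniformly in the measurable set $A$,*

$$k(\theta)\le Cr^\nu\log(r/\theta),\qquad\nu=\frac{2(d+2)}{d+6}.$$

*Proof.* By (2.4) and (A.1), $\sigma_j(\mathcal K)\le C(r+r^2j^{-2/\rho})$. We have $\nu\ge1$ and $2-2\nu/\rho=\nu$. Thus $\mathcal K=\mathcal K_0+\mathcal K_1$, where $\operatorname{rank}\mathcal K_0\le n=\lceil r^\nu\rceil$ and $\|\mathcal K_1\|\le L/2$ with $L=Cr^\nu\ge2$.

For $|z|\le1/L$ set

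$$g(z)=\det\big(\mathrm{id}-z(\mathrm{id}-z\mathcal K_1)^{-1}\mathcal K_0\big).$$

If $F$ has rank at most $n$, then $\det(\mathrm{id}+F)$ and $\det(\mathrm{id}+F)(\mathrm{id}+F)^{-1}$ are bounded by $(1+\|F\|)^n$. So (4.1) holds with $s=1/L$ and $m=r^{Cn}$. Furthermore,

$$1/g(z)=\det\big(\mathrm{id}+z(\mathrm{id}-z\mathcal K)^{-1}\mathcal K_0\big).$$

After enlarging the constant in $m$, Lemma 4.2 therefore gives $|g(1/\zeta)|\ge1/m$ on

$$S=\{\operatorname{Re}\zeta\ge\tfrac12,\ |\zeta|\ge2L\}.$$

If $2^k\ge2m^2$, then (4.1) implies $|q_k(\zeta)|\ge|\zeta|^k/(2m)$ on $S$.

For $\tau>0$, let $P$ be the Hermite interpolant of $e_\tau(\zeta)=e^{\tau(\zeta-1)}$ at the $k$ zeros of the monic polynomial $q_k$. These zeros, the spectrum of $\mathcal K$ and the point $1$ all lie outside $S$. In Hermite's remainder formula, large arcs in $\operatorname{Re}\zeta\le\frac12$ contribute nothing in the limit. Hence

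$$e_\tau(\mathcal K)-P(\mathcal K)=\frac{q_k(\mathcal K)}{2\pi i}\int_{\partial S}\frac{e_\tau(\zeta)}{q_k(\zeta)}(\zeta-\mathcal K)^{-1}\,d\zeta,$$

with $\partial S$ oriented upward. The norm of this expression is at most $Cr^6m^2e^{2\tau L}2^{-k}$. The same bound holds for $|1-P(1)|$, because $|q_k(1)|\le2mL^k$.

Finally, integrate over the boundary of $\{\operatorname{Re}\zeta\le\frac12,\ |\zeta|\le2\|\mathcal K\|+1\}$. Lemma 4.2 gives $\|e_\tau(\mathcal K)\|\le Cr^6e^{-\tau/2}$. Choose $\tau=C\log(r/\theta)$ and $k=\lceil C'(\log m+\tau L)\rceil$, and use the polynomial $P/P(1)$. □

## 5. Stagnation of GMRES

In this section we show that Theorem 4.1(b) has the correct order. We assume that $c<0$, that $\alpha_Q$ and $\alpha_\Omega$ are constant, and that

$$A=(t_1,T)\times\Omega,\qquad 0<t_1<T,\qquad\tau=T-t_1.\tag{5.1}$$

Constants may now depend on $t_1$. Norms and inner products refer to the original variables $(y,p)$.

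### 5.1. A lattice of eigenvalues

The mutually orthogonal spaces $L^2(0,T)^2\otimes\phi_j$ reduce $\mathcal K$. We call them modes. Fix one, with Laplace eigenvalue $\mu$, and put $\hat\mu=\mu/r$.

Consider $\mathcal L(z)(y,v)=0$ in this mode. On $(0,t_1)$ the equations are $y'=-\mu y+zrv$ and $v'=\mu v+r\beta y$. With $\nu=(\mu^2+z\alpha_Q/\kappa)^{1/2}$, they give

$$zr\,v(t_1)=(\mu+\nu\coth\nu t_1)\,y(t_1).$$

On $(t_1,T)$ we have $y'=r(z-\hat\mu)y$ and $(vy)'=r(1+\beta)y^2$. Together with $v(T)=-\gamma y(T)$, this shows that for $z\ne\hat\mu$ a nontrivial solution exists if

$$e^{2\tau r(z-\hat\mu)}=\Theta(z,\hat\mu):=\frac{1+\beta-2(z-\hat\mu)(\hat\mu+r^{-1}\nu\coth\nu t_1)/z}{1+\beta+2\gamma(z-\hat\mu)}.\tag{5.2}$$

**Lemma 5.1.** *For every node $z^0=\mu/r+i\pi l/(\tau r)$ with $l\in\mathbb Z\setminus\{0\}$ and $|z^0-1|\le1/50$, there is a point $z=z^0+O(1/r)$ such that $1/z$ is an eigenvalue of $\mathcal K$ in the given mode. The distance between two such points is at least half the distance between their nodes.*

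*Proof.* On the complex bidisc $|z-1|,|\hat\mu-1|\le1/20$, the function $\Theta$ converges uniformly to $1-4\hat\mu(z-\hat\mu)/z$. This limit is within $1/2$ of $1$. Hence $\log\Theta$ and its first derivatives are bounded on the bidisc of radius $1/40$. The equation

$$z=z^0+(2\tau r)^{-1}\log\Theta(z,\hat\mu)$$

is thus a contraction on $|z-1|\le1/40$, and its solution satisfies (5.2). Subtracting two such equations gives the distance estimate. The solutions for $l$ and $-l$ are conjugate and distinct, so $z\ne\hat\mu$. □

### 5.2. The lower bound

GMRES treats all copies of a multiple eigenvalue at once, so we must count separated Laplace eigenvalues. We use the following condition.

**(S)** There are $B\ge1$ and $n_0=n_0(r)\to\infty$ with this property. For large $r$, some set of eigenvalues of $-\alpha\Delta$ with mutual distances at least $r^{-B}$ has at least $n_0$ elements in every subinterval of $[r/2,2r]$ of length $r^{2/3}/2$.

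**Theorem 5.2.** *Assume $c<0$, constant weights, (5.1) and (S). There is an absolute constant $\varepsilon>0$ such that, for large $r$, some real $\mathsf b\in H\setminus\{0\}$ satisfies*

$$\|P(\mathcal K)\mathsf b\|\ge\big(1-O(1/r)\big)\|\mathsf b\|$$

*for every real polynomial $P$ with $P(1)=1$ and $\deg P\le\varepsilon\tau n_0r^{4/3}$.*

*Proof.* Use one mode for each eigenvalue in (S), and put $h=r^{-1/3}$.

*Step 1: the main part of $\mathsf b$.* By Lemma 5.1 and (S), we can choose points $z_1,\dots,z_{47}$ from different modes such that

$$z_j=1+r^{-1/4}e^{2\pi ij/47}+O(h).$$

After translation and rescaling, these points converge to the 47th roots of unity. The real harmonic polynomials of degree at most 23 form a space of dimension 47, for which interpolation at these roots is unisolvent. Hence there are real weights $\omega_j\to1/47$ with

$$\sum_j\omega_j\,q(z_j)=q(1)\tag{5.3}$$

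for all such polynomials $q$. In particular, $\omega_j>0$ and $\sum\omega_j=1$.

Let $e_j$ be an eigenvector for $1/z_j$ in the chosen mode. Choose its phase and length so that $\operatorname{Re}e_j\perp\operatorname{Im}e_j$ and $\|\operatorname{Re}e_j\|=1$. Then $\mathsf b_0=\sum_j\sqrt{\omega_j}\operatorname{Re}e_j$ is a real unit vector. For real $P$,

$$(P(\mathcal K)\mathsf b_0,\mathsf b_0)=\sum_j\omega_j\operatorname{Re}P(1/z_j).\tag{5.4}$$

*Step 2: a small background.* Let $\Lambda$ consist of the points of Lemma 5.1 from all the other selected modes. Then $\#\Lambda\le Cr^{5/2}$, and the mutual distances in $\Lambda$ are at least $h^{3B+4}$. Every square of side $h$ that meets $|z-1|\le1/100$ contains at least $\tau n_0r^{2/3}/8$ points of $\Lambda$. To see this, count the nodes in the concentric square of side $h/2$.

For $z\in\Lambda$, choose a unit eigenvector $\ell_z$ of $\mathcal K^*$ for $1/\bar z$ in the corresponding mode. Let $\mathsf b_1$ be uniformly distributed on the unit sphere of the real span of all $\operatorname{Re}\ell_z$ and $\operatorname{Im}\ell_z$. The probability that $|(\mathsf b_1,\ell_z)|<r^{-4}$ for some $z$ is at most $Cr^{-4}(\#\Lambda)^{3/2}<1$. Fix $\mathsf b_1$ for which this does not happen, and put

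$$\mathsf b=\mathsf b_0+r^{-1}\mathsf b_1.$$

*Step 3: the estimate.* We may assume $\|P(\mathcal K)\mathsf b\|\le\|\mathsf b\|\le2$. Put $F(z)=P(1/z)$. Testing with $\ell_z$ gives $|F|\le2r^5$ on $\Lambda$. If $\varepsilon$ is small enough, Theorem B.1 yields $|F|\le Cr^5$ on $|z-1|\le1/200$.

At the points $z_j$, the function $F$ therefore differs from its Taylor polynomial of degree 23 about $1$ by $O(r^5r^{-24/4})=O(1/r)$. By (5.3), (5.4) and the orthogonality of the modes,

$$(P(\mathcal K)\mathsf b,\mathsf b_0)=F(1)+O(1/r)=1+O(1/r).$$

Since $\|\mathsf b\|^2=1+r^{-2}$, the assertion follows. □

**Corollary 5.3.** *Assume $c<0$, constant weights and (5.1), and fix $\theta\in(0,1)$. For large $r$ the following hold.*

*(a) On every bounded convex domain, $k(\theta)\ge C^{-1}r^{3/2}$.*

*(b) On the unit square, $C^{-1}r^2(\log r)^{-1/2}\le k(\theta)\le Cr^2$.*

*(c) On $\Omega=\prod_{i=1}^d(0,L_i)$, for almost all side lengths $L_i$,*

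$$C_d^{-1}Wr^\rho\le k(\theta)\le(W+o(1))\,r^\rho,$$

*where $C_d$ depends only on $d$.*

*Proof.* The upper bounds come from Theorem 4.1. For the lower bounds we verify (S).

(a) Let $\varphi\in C_c^\infty(\Omega)$ be nonzero. The test functions $\varphi(\mathbf x)e^{ix_1\sqrt{\mu/\alpha}}$ show that every $\mu\in[r/2,2r]$ is within $C\sqrt r$ of the spectrum. Hence (S) holds with $n_0\asymp r^{1/6}$.

(b) The eigenvalues are $\alpha\pi^2$ times the sums of two positive squares. Hooley [10] proved that, for fixed $\delta>0$ and $x^{7/12+\delta}\le\ell\le x$, the number of integers in $(x,x+\ell]$ that are sums of two squares has exact order $\ell/\sqrt{\log x}$. The perfect squares among them are negligible. Thus we may take $n_0\asymp r^{2/3}/\sqrt{\log r}$.

(c) By the Borel–Cantelli lemma, almost all side lengths satisfy

$$\Big|\sum_im_iL_i^{-2}\Big|\ge C^{-1}|m|^{-d}\qquad\text{for all }m\in\mathbb Z^d\setminus\{0\}.$$

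The eigenvalues below $2r$ are then simple and, for large $r$, separated by $r^{-d-1}$. Counting lattice points gives Weyl's law with remainder $O(r^{(d-1)/2})$. So we may take $n_0$ to be a dimensional constant times $|\Omega|\alpha^{-d/2}r^{d/2-1/3}$. Finally, $|A^+|=\tau|\Omega|$. □

### 5.3. Discussion

**Time order and sign.** The reflected set $(0,\tau)\times\Omega$ has $|A^+|=0$ and needs $O(r)$ steps. For $c>0$, either set needs $O(r\log r)$ steps if $d=2$ and $O(r^{10/9}\log r)$ steps if $d=3$. By Corollary 5.3(a), both the time order and the sign of $c$ therefore change the power of $r$, on every convex domain.

**Singular values.** Moret's bound [12] for the relative residual is $\prod_{j\le k}\sigma_j(\mathcal K)\,\sigma_j((\mathrm{id}-\mathcal K)^{-1})$. The singular values of the inverse are at least one. For $p$ supported in $A$ we have $\mathcal K(0,p)=(0,\mp r\mathcal T^*p)$. Take $p=\mathcal A^*\varphi$, where $\varphi$ is a combination of bumps in disjoint parabolic boxes in $A$ of duration $C/r$. This shows that $\sigma_j(\mathcal K)\ge1$ for $j\le C^{-1}r^\rho$, for both orders and both signs. Moret's bound thus guarantees no progress within that many steps, even in the fast cases.

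**Discretization.** Fix $c$ and $A$. Suppose that discrete operators $\mathcal K_h$, acting on subspaces that approximate $H$, converge to $\mathcal K$ in norm. Our upper bounds estimate $\|P(\mathcal K)\|$ for fixed polynomials, so they persist on all sufficiently fine meshes. So does Theorem 5.2. Indeed, its Krylov vectors are linearly independent, since otherwise GMRES would terminate, and the minimal residual is then continuous in $(\mathcal K,\mathsf b)$.

**Limitations.** We do not quantify the required mesh size, and we do not treat incomplete factorizations or rounding errors. Rounding matters in Theorem 4.1(c), where $\|(\mathrm{id}-\mathcal K)^{-1}\|$ grows exponentially in $r$ if $t_I>0$. Theorem 3.3 covers every measurable active set, but the lower bound for GMRES is proved only for (5.1). We do not claim that Theorems 4.1(c) and 4.3 are sharp.

## A. A trace formula

For $s\ge0$, let $(\mathcal A+s)_\circ^{-1}$ be the inverse with periodic conditions in time. It is normal, with eigenfunctions $e^{2\pi ilt/T}\phi_j$ and eigenvalues $(s+\mu_j+2\pi il/T)^{-1}$. In the $j$th mode it differs from the inverse with zero initial value by an operator of rank one and norm at most $C/(s+\mu_j)$. Put $\mathcal R_\circ=r(\mathcal A+r)_\circ^{-1}$. Counting and summing over $j$ and $l$ gives

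$$\sigma_j(\mathcal T)\le Cj^{-1/\rho},\qquad\|\mathcal R_\circ\|_3^3\le Cr^\rho,\qquad\|\mathcal R-\mathcal R_\circ\|_3^3\le Cr^{d/2}.\tag{A.1}$$

The following is a Szegő-type formula, proved by the usual commutator argument.

**Theorem A.1.** *Let $n\ge3$, $f_i\in L^\infty(Q)$ and $\mathcal R_i\in\{\mathcal R,\mathcal R^*\}$. Let $\varrho_i$ be $\varrho=(1+\alpha|\xi|^2+i\omega)^{-1}$ or $\bar\varrho$, correspondingly. Then*

$$r^{-\rho}\operatorname{tr}(f_1\mathcal R_1\cdots f_n\mathcal R_n)\to(2\pi)^{-d-1}\int_Qf_1\cdots f_n\int_{\mathbb R^{d+1}}\varrho_1\cdots\varrho_n\,d\omega\,d\xi.$$

*Proof.* Call a bounded family of operators negligible if its $\|\cdot\|_3$-norm is $o(r^{\rho/3})$. By Hölder's inequality, a negligible change of one factor does not affect the limit. By (A.1), we may replace $\mathcal R$ by $\mathcal R_\circ$.

We show that $[f,\mathcal R_\circ]$ is negligible for $f\in L^\infty(Q)$. For $f\in C_c^\infty(Q)$ this follows from

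$$[f,\mathcal R_\circ]=r^{-1}\mathcal R_\circ[\mathcal A,f]\mathcal R_\circ,\qquad \|\nabla\mathcal R_\circ\|\le C\sqrt r.$$

For general $f$, let $\Pi_L$ project onto the eigenfunctions with $\mu_j,|l|\le Lr$. Since $\rho<3$,

$$\limsup_{r\to\infty}r^{-\rho}\|(\mathrm{id}-\Pi_L)\mathcal R_\circ\|_3^3\to0\qquad\text{as }L\to\infty.$$

The heat kernel bound $\sum_je^{-s\mu_j}\phi_j(\mathbf x)^2\le(4\pi\alpha s)^{-d/2}$ gives

$$\|g\Pi_L\|_3^3\le\|g\|_{L^\infty}\|g\Pi_L\|_2^2\le C_Lr^\rho\|g\|_{L^\infty}\|g\|_{L^2}^2.$$

Hence $g\mathcal R_\circ$ and $\mathcal R_\circ g$ are small on the scale $r^{\rho/3}$ if $g$ is bounded and small in $L^2$. Approximating $f$ boundedly in $L^2$ by test functions proves the claim.

We may now collect the multipliers into $f=f_1\cdots f_n$. The trace becomes

$$\sum_{j,l}(\varrho_1\cdots\varrho_n)\Big|_{\alpha|\xi|^2=\mu_j/r,\ \omega=2\pi l/(Tr)}\ \frac1T\int_Qf\phi_j^2.$$

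The sum over $l$ is a Riemann sum. The heat kernel bound is asymptotically an equality at each point of $\Omega$ as $s\downarrow0$. For $f\ge0$, Karamata's theorem therefore gives

$$s^{-d/2}\sum_{\mu_j\le s}\int_Qf\phi_j^2\to(2\pi)^{-d}\,|\{\alpha|\xi|^2\le1\}|\int_Qf\qquad(s\to\infty),$$

and the general case follows by linearity. Together with the tail estimate above, this proves the formula. □

## B. A sampling inequality

Let $\delta=1/200$, and write $\mathbb D(z,R)$ for a closed disc. The iteration in the next proof is modeled on an argument of Domar [5].

**Theorem B.1.** *There are absolute constants $\varepsilon_0,C_0>0$ with the following property. Let $B\ge1$ and $0<h\le h_0(B)$. Let $\Lambda\subset\mathbb C\setminus\{0\}$ be finite, with mutual distances at least $h^B$. Suppose that each cell of a square grid of mesh size $h$ that meets $\mathbb D(1,2\delta)$ contains at least $n\ge1$ points of $\Lambda$. If $F(z)=P(1/z)$, where $\deg P\le k$ and $1\le k\le\varepsilon_0n/h^2$, then*

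$$\max_{\mathbb D(1,\delta)}|F|\le C_0\max_\Lambda|F|.$$

*Proof.* Keep exactly $n$ points in each of these cells, and assume $|F|\le1$ on $\Lambda$.

*A local estimate.* For $J\ge1$ put $R(J)=h\max\{\sqrt{2J/n},\log(1/h)\}$. Write $R=R(J)$, and suppose that $F(z_0)\ne0$ and

$$|F|\le e^J|F(z_0)|\quad\text{on }\mathbb D(z_0,4R)\subset\mathbb D(1,2\delta).$$

We claim that

$$\log|F(z_0)|\le C_1J\tag{B.1}$$

with an absolute constant $C_1\ge1$.

By Jensen's formula, $F$ has at most $2J$ zeros $a_i$ in $\mathbb D(z_0,2R)$. Divide by their Blaschke factors for this disc and apply Harnack's inequality. This gives

$$\log\frac{|F(z)|}{|F(z_0)|}\ge-2J-\sum_i\log\frac{3R}{|z-a_i|}\qquad\text{on }\mathbb D(z_0,R).\tag{B.2}$$

The disc $\mathbb D(z_0,R)$ contains at least $2nR^2/h^2$ points of $\Lambda$. Discard those at distance less than $h^B/2$ from a zero. Each zero removes at most one point, and $2J\le nR^2/h^2$. So at least $nR^2/h^2$ points remain.

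Fix $i$. At most $25n$ of the remaining points lie within $2h$ of $a_i$, and for each of them

$$\log\frac{3R}{|z-a_i|}\le B\log(1/h)\le R^2/h^2.$$

The sum of the same logarithm over the other points is at most

$$nh^{-2}\int_{\mathbb C}\log^+\frac{6R}{|z-a_i|}\le CnR^2/h^2.$$

Averaging (B.2) over the remaining points, where $|F|\le1$, proves (B.1).

*Iteration.* Let $z_0$ maximize $|F|$ on $\mathbb D(1,\delta)$, and suppose $\log|F(z_0)|>C_1$. Put $J_i=(1+1/C_1)^i$, and let $i_*$ be the first index with $J_{i_*}\ge2k$. The separation of $\Lambda$ implies $n\le Ch^{2-2B}$. Consequently,

$$\sum_{i\le i_*}4R(J_i)\le Ch\sqrt{k/n}+CBh\log^2(1/h)\le\delta$$

if $\varepsilon_0$ and $h_0$ are small.

If $i\le i_*$ and $\log|F(z_i)|>C_1J_i$, the local estimate provides $z_{i+1}\in\mathbb D(z_i,4R(J_i))$ with

$$\log|F(z_{i+1})|>\log|F(z_i)|+J_i>C_1J_{i+1}.$$

We thus reach a point of $\mathbb D(1,2\delta)$ at which $|F|>e^{2k}|F(z_0)|$.

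However, $z^kF(z)$ is a polynomial of degree at most $k$. Its maximum on $\mathbb D(1,2\delta)$ is at most $2^k$ times its maximum on $\mathbb D(1,\delta)$. Hence $|F|\le5^k|F(z_0)|$ on $\mathbb D(1,2\delta)$, a contradiction. The theorem holds with $C_0=e^{C_1}$. □
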